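# Locally constrained overlapping correlation clustering is approximation resistant on zero-cost instances unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract** In overlapping correlation clustering with the set-intersection measure, each of $n$ objects receives at most $p$ labels, and two objects should share a label exactly when they are similar. Bonchi, Gionis and Ukkonen showed that it is **NP**-hard to decide whether this can be done without error. We show that, when $p$ is part of the input, it is **NP**-hard under randomized reductions to distinguish instances with no error from instances in which every solution errs on at least a $1/2-\varepsilon$ fraction of all pairs. This holds for every fixed $\varepsilon>0$, even if the solution may exceed the bound $p$ by any constant factor and use any number of clusters. The constant $1/2$ is optimal, since a greedy partition into two clusters attains it. The proof is a reduction from graph coloring and relies on no unproven conjecture.

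**Keywords** Overlapping clustering · Correlation clustering · Hardness of approximation · Clique cover · Boolean matrix factorization

## 1 Introduction

A person can belong to several communities, and a document can treat several topics. Bonchi et al. [3] modeled such data by extending correlation clustering [2] so that every object receives a set of labels. In the set-intersection variant, a pair of objects is an error if it is similar and shares no label, or dissimilar and shares one. A *local constraint* limits every object to $p$ labels.

Their hardness theorem [3, Theorem 1] shows that recognizing instances of cost zero is **NP**-hard, which excludes every multiplicative approximation of the cost. However, it only separates no error from one error. It leaves open whether an efficient algorithm can classify 99% of the pairs correctly whenever a perfect clustering exists, perhaps with a few times more labels per object.

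In this paper, we show that even 51% is out of reach unless $\mathbf{NP}\subseteq\mathbf{BPP}$. Our contributions are the following.

- We prove that cost zero is **NP**-hard to distinguish, under randomized reductions, from cost at least $(1/2-\varepsilon)\binom n2$. This remains true when the local constraint is relaxed by any constant factor. The constant $1/2$ is optimal (Sect. 3).
- We prove the same gap for covering the ones of a binary matrix by rectangles, with a bound on the number of rectangles through each row and column. The construction starts from graph coloring (Sect. 4).
- We develop an entropy argument that extracts a large independent set from any such cover with a constant advantage over guessing (Sect. 5).

In our instances $p$ grows polynomially with $n$. We make no claim for constant $p$, for the problem without a local constraint, or for the Jaccard measure. Earlier work is reviewed in Sect. 6, and open questions are collected in Sect. 7.

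## 2 Problem definition

We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the binary logarithm.

### 2.1 Overlapping clustering

For two sets $E,F$, let $I(E,F)$ be $1$ if they intersect and $0$ otherwise.

**Problem 1 (OVERLAPPING-CORRELATION-CLUSTERING)** The input is a set $V$ of $n$ objects, symmetric similarities $s(u,v)\in[0,1]$, and integers $p\le k$. Assign to every object a non-empty set $\ell(v)\subseteq[k]$ with $|\ell(v)|\le p$, minimizing

$$\operatorname{cost}(\ell)=\sum_{\{u,v\}}\bigl|I(\ell(u),\ell(v))-s(u,v)\bigr|.$$

The sum is over unordered pairs of distinct objects. As in [3], the problem is denoted $(\mathtt b,I,p)$ when $s$ is binary and $(\mathtt f,I,p)$ when $s$ is fractional. Hardness of the first carries over to the second.

### 2.2 Covering by rectangles

A *rectangle* in a binary matrix is the product of a set of rows and a set of columns. A family of rectangles has *load* at most $r$ if every row and every column belongs to at most $r$ of them. An *error* of the family is a one that it does not cover or a zero that it covers.

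**Problem 2 (LOCAL-RECTANGLE-COVER)** Given a binary matrix and an integer $r$, find a family of rectangles of load at most $r$ with the fewest errors.

## 3 Problem characterization

We first state our results and reduce the clustering problem to the matrix problem. We then introduce the coloring problem from which the hardness is derived.

### 3.1 Hardness results

**Theorem 1** *Fix $0<\varepsilon<1/2$ and an integer $C\ge1$. There is a randomized polynomial-time reduction from SAT to instances of $(\mathtt b,I,p)$ with $p\le k\le n^\varepsilon$ such that:*

1. *If the formula is satisfiable, the instance has a solution of cost zero.*
2. *Otherwise, with probability at least $0.99$, every labeling with at most $Cp$ labels per object, and any number of labels in total, has cost at least $(1/2-\varepsilon)\binom n2$.*

We derive it from the following statement, which is proved in Sects. 4 and 5.

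**Theorem 2** *Fix $0<\varepsilon<1/2$ and an integer $C\ge1$. There is a randomized polynomial-time reduction from SAT that outputs an $n_0\times n_0$ binary matrix and integers $r\le k_0\le n_0^\varepsilon$ such that:*

1. *If the formula is satisfiable, some family of at most $k_0$ rectangles has load at most $2r$ and no errors.*
2. *Otherwise, with probability at least $0.99$, every family of load at most $Cr$ has at least $(1/2-\varepsilon)n_0^2$ errors.*

*The order $n_0$ can be required to exceed any given constant.*

*Proof of Theorem 1* Let $t=\lceil1/\varepsilon\rceil$, and apply Theorem 2 with parameters $\varepsilon/2$ and $2tC$. Take $t$ groups of $n_0$ objects each. Objects in the same group are similar. For $i<j$, the similarities between groups $i$ and $j$ are given by the matrix, with group $i$ indexing the rows. Set $p=2tr$ and $k=2t^2k_0$. For large $n_0$ we have $p\le k\le n^\varepsilon$.

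In the satisfiable case, use one label for each group. For each pair of groups, add one label for each rectangle, held by its rows and columns. This labeling has cost zero, uses at most $k$ labels, and gives each object at most $1+2r(t-1)\le p$ labels.

In the other case, a labeling with at most $Cp$ labels per object induces a family of rectangles of load at most $2tCr$ between any two groups. Its cost is therefore at least

$$\binom t2\frac{1-\varepsilon}{2}\,n_0^2\ \ge\ \frac{(1-\varepsilon)^2}{2}\cdot\frac{n^2}{2}\ \ge\ \Bigl(\frac12-\varepsilon\Bigr)\binom n2. \qquad\square$$

The gap cannot be widened.

**Proposition 1** *If $k\ge2$, a solution of $(\mathtt f,I,p)$ of cost at most $\frac12\binom n2$ can be found in polynomial time.*

*Proof* Process the objects in order, and give each the cheaper of the label sets $\{1\}$ and $\{2\}$. Against any earlier object, the costs of the two choices sum to one. □

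**Corollary 1** *Fix $0<\varepsilon<1/2$ and $C\ge1$, and assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. No randomized polynomial-time algorithm finds, with probability at least $2/3$ on every zero-cost instance of $(\mathtt b,I,p)$, a labeling of cost at most $(1/2-\varepsilon)\binom n2$ with $\sum_v|\ell(v)|\le Cpn$. This holds even if the bound $k$ is ignored.*

*Proof* In such a labeling, at most $\varepsilon n/4$ objects have more than $4Cp/\varepsilon$ labels. Keeping just one label for each of them raises the cost by at most $\frac\varepsilon2\binom n2$. Running the algorithm and checking its output would thus distinguish the two cases of Theorem 1 with parameters $\varepsilon/3$ and $\lceil4C/\varepsilon\rceil$. □

Under the same assumption, the best constant approximation ratio for maximizing the number of correct pairs, with $k\ge2$, is therefore exactly $1/2$.

### 3.2 Connection with graph coloring

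We use the following theorem of Khot [7]. It is stated in this form by Mastrolilli and Svensson [11].

**Theorem 3 (Khot)** *For every sufficiently large constant $c$ there is a constant $\Delta$ such that the following is **NP**-hard. Given a graph $\Gamma$ on $N$ vertices with maximum degree at most $\Delta$, distinguish the case that $\Gamma$ is $c$-colorable from the case that every independent set has at most $\sigma N$ vertices, where $\sigma=c^{-(\log c)/25}$.*

We only need that $\sigma$ decreases faster than every fixed power of $1/c$.

The idea of the reduction is as follows. We define many small sets of columns, called supports, each associated with a vertex of $\Gamma$. A row is essentially the union of $r$ random $d$-tuples of supports. Using one rectangle per support gives the row load about $dr$, which is too large when $d$ is much larger than $C$. A good cover must therefore merge supports of the same tuple.

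A coloring of $\Gamma$ allows all $d$ supports to be merged, while multiplying the load of a column by at most $c^d$. The merged rectangles cover additional entries. We arrange for these to lie in a region of vanishing measure that does not depend on the coloring, and we fill that region with ones. Conversely, we show that frequent merging of even two supports yields a large independent set.

## 4 The reduction

Fix $\varepsilon$ and $C$ as in Theorem 2.

### 4.1 Constants

The choice of constants uses an extrapolation fact.

**Lemma 1** *For all $\eta,\delta\in(0,1)$ there are a finite non-empty set $Z\subset(0,1)$ and $\xi\in(0,\delta]$ with the following property. If real numbers $\lambda_0,\lambda_1,\dots$ satisfy $\sum_t|\lambda_t|\le2$ and*

$$\Bigl|\sum_{t\ge0}\lambda_t(1-\eta+\eta\zeta)^t\Bigr|\le\xi\quad\text{for all }\zeta\in Z,$$

*then $|\lambda_0|\le\delta$.*

*Proof* Otherwise, for every $j\ge2$ there is a counterexample for $Z=\{1/2,\dots,1/j\}$ and $\xi=\delta/j$. A subsequence of these converges coordinatewise to a sequence with $\sum_t|\lambda_t|\le2$ and $|\lambda_0|\ge\delta$. The associated power series converge pointwise in the open unit disc. Their limit is analytic there and vanishes at all the points $1-\eta+\eta/j$. These points accumulate inside the disc, so the limit is identically zero, a contradiction. □

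Let $\delta=\varepsilon/10$ and $\eta=\delta/(22C)$, and take $Z,\xi$ from Lemma 1. Set

$$\theta=\frac{\xi^2}{36|Z|},\qquad d=\Bigl\lceil\frac1{\eta\delta}\Bigr\rceil .$$

Next choose $c$ in Theorem 3 so large that

$$\sigma\le\frac{\theta\delta}{6d^2P},\qquad\text{where }P=\Bigl\lceil\frac{8Cd^2c^d}{\theta\delta}\Bigr\rceil. \tag{1}$$

This is possible because $d$ and $\theta$ do not depend on $c$. With the resulting degree bound $\Delta$, let $g=\lceil4^\Delta/\sigma^2\rceil$.

Let $\Gamma$ be an instance of Theorem 3 with vertex set $[N]$. By taking disjoint copies, we may assume that $N$ is sufficiently large. Asymptotic notation refers to $N\to\infty$, with all the constants above fixed.

### 4.2 Types and coordinates

Let $M=gN$. A *type* is a pair $w=(a,\mu)$ in $W=[N]\times[M]$, viewed as a copy of the vertex $a$. Two types *conflict* if their vertices are adjacent. Two distinct types that do not conflict are *compatible*.

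**Lemma 2** *In randomized polynomial time one can construct sets $S_w,T_w\subseteq[D]$ of size $h$, for $w\in W$, with $h,D=\Theta(\log N)$, such that:*

- *(a) $S_w\cap T_w=\emptyset$;*
- *(b) $S_w\cup T_w$ and $S_{w'}\cup T_{w'}$ are disjoint whenever $w,w'$ conflict;*
- *(c) for each vertex $a$, every coordinate lies in $T_{(a,\mu)}$ for at most $M/g$ values of $\mu$.*

*Moreover, with probability $1-o(1)$,*

- *(d) $|S_w\cap T_{w'}|\ge3\log|W|$ for all compatible $w,w'$.*

*Proof* The coordinates form $h$ independently constructed blocks, each a copy of $[\Delta+1]\times\mathbb Z_g$. For one block, let $\chi$ be the greedy coloring of $\Gamma$ in a random vertex order. Independently for each vertex $a$, choose a uniform map $\pi_a:[M]\to\mathbb Z_g$ taking every value $M/g$ times. For $w=(a,\mu)$, put $(\chi(a),\pi_a(\mu))$ in $S_w$ and $(\chi(a),\pi_a(\mu)+1)$ in $T_w$. This gives (a)–(c).

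Let $(a,\mu)$ and $(a',\mu')$ be compatible. If $a\ne a'$ and both precede all their neighbors, both receive color $1$. Also, $\pi_a(\mu)=\pi_{a'}(\mu')+1$ has probability at least $1/g$, whether or not $a=a'$. So each block contributes to the intersection in (d) with probability at least $\rho=1/\bigl(g\binom{2\Delta+2}{2}\bigr)$.

Take $h=\lceil(24/\rho)\log|W|\rceil$. By the Chernoff bound, (d) fails for a given pair with probability at most $|W|^{-3}$. A union bound completes the proof. □

Let $\Lambda=d(|W|2^D)^d$, which is polynomial in $N$. Choose a prime $q\in[\Lambda^{12},2\Lambda^{12}]$, and define

$$b=\frac{2^{-h}}q,\qquad K=(|W|2^{D-h})^d,\qquad R=\Bigl\lfloor\frac{\ln2}{Kdb}\Bigr\rfloor,\qquad r=RK,$$

$$K'=d|W|2^{dD-h},\qquad q'=\Bigl\lfloor\frac r{c^dK'}\Bigr\rfloor,\qquad r'=K'q'.$$

The numbers $Kd$, $K'$, $M$ and $2^{dD}$ are at most $\Lambda$, and $D\ge2h$. Hence $Kdb=o(1)$ and

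$$\ln2-o(1)\le rdb\le\ln2,\qquad q\le r\le2^hq,\qquad \frac q{\Lambda^2}\le q'\le q,\qquad c^dr'\le r\le2c^dr'. \tag{2}$$

### 4.3 Columns

The set of columns is $Y=\{0,1\}^D\times\mathbb F_q^2$, with uniform probability measure $\nu$. We write $\nu(A\mid B)=\nu(A\cap B)/\nu(B)$, and $\mathbb E_Bf$ for the average of $f$ over $B$.

Let $\Omega=[q']\times\mathbb F_q$, regarded as a subset of $\mathbb F_q^2$. An *item* is a tuple $o=(z,\omega,i,w)$ with

$$z=(z_1,\dots,z_d)\in(\{0,1\}^D)^d,\qquad\omega=(\alpha,\beta)\in\Omega,\qquad i\in[d],\qquad w\in W.$$

There are at most $\Lambda$ triples $(z,i,w)$, so we can assign them distinct values $\gamma(z,i,w)\in\mathbb F_q$. The *cube* and the *support* of $o$ are

$$Q(o)=\{(v,y_1,y_2)\in Y:\ v\text{ agrees with }z_i\text{ on }T_w\},$$

$$B(o)=\{(v,y_1,y_2)\in Q(o):\ y_2=\gamma(z,i,w)y_1^2+\alpha y_1+\beta\}.$$

They have measures $2^{-h}$ and $b$. Each column lies in the supports of exactly $r'$ items, so there are $r'/b$ items. Distinct items have distinct polynomials, which gives

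$$\nu(B(o)\cap B(o'))\le2b/q\qquad(o\ne o'). \tag{3}$$

**Lemma 3** *Let $A\subseteq Y$ and $f:Y\to[0,1]$.*

- *(a) If $\nu(A\mid B(o))\ge\theta$ for $t\le\theta q/2$ distinct items, then $\nu(A)\ge t\theta b/2$.*
- *(b) For fixed $z,i,w$ and uniform $\omega$, the mean of $(\mathbb E_{B(o)}f-\mathbb E_{Q(o)}f)^2$ is at most $1/q'$.*
- *(c) For $w=(a,\mu)$ with $a$ fixed and $\mu,z_i$ independent and uniform, the mean of $(\mathbb E_{Q(o)}f-\mathbb E_Yf)^2$ is at most $1/g$.*

*Proof* (a) By (3) and inclusion–exclusion, $\nu(A)\ge t\theta b-t^2b/q\ge t\theta b/2$.

(b) Average $f(v,y_1,y_2+\gamma y_1^2)$ over the strings $v$ allowed by the cube, and subtract $\mathbb E_{Q(o)}f$. This gives a mean-zero function $\bar f$ on $\mathbb F_q^2$ with $\|\bar f\|_2\le1$. Let $\Pi_\alpha$ be the orthogonal projection that averages along lines of slope $\alpha$. For $\alpha\ne\alpha'$, the variables $y_2-\alpha y_1$ and $y_2-\alpha'y_1$ are independent, so the functions $\Pi_\alpha\bar f$ are pairwise orthogonal. The mean in question equals $\frac1{q'}\sum_{\alpha\in[q']}\|\Pi_\alpha\bar f\|_2^2\le1/q'$.

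(c) Average $f$ over $(y_1,y_2)$, and take the Fourier expansion of the result on $\{0,1\}^D$. The mean in question equals $\sum_{T\ne\emptyset}\hat f(T)^2\Pr_\mu[T\subseteq T_{(a,\mu)}]$. By Lemma 2(c), this is at most $1/g$. □

### 4.4 Rows

An *address* is a tuple $u=(u_1,\dots,u_d)\in(\{0,1\}^D)^d$. A *frame* for $u$ is a tuple $(z,w_1,\dots,w_d)$ such that $z_i$ agrees with $u_i$ on $S_{w_i}$ for every $i$. Each address has $K$ frames. List them in a fixed order, and repeat the list for $R$ *rounds*. The resulting $r$ positions are called *slots*.

A *row* is a tuple $x=(u,\omega_1,\dots,\omega_r)$ with $\omega_e\in\Omega$. In a *random row*, these components are independent and uniform. If slot $e$ has frame $(z,w_1,\dots,w_d)$, its items are

$$o_{e,i}=(z,\omega_e,i,w_i),\qquad i\in[d].$$

Let $O(x)$ be the union of the supports of all the items $o_{e,i}$.

The *filler* $F(u)$ consists of the columns $(v,y_1,y_2)$ for which $v$ agrees with $u_i$ on $S_w\cap T_{w'}$, for some $i$ and some compatible $w,w'$. If Lemma 2(d) holds, then

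$$\nu(F(u))\le d/|W|=o(1). \tag{4}$$

Row $x$ has its ones exactly in $O(x)\cup F(u)$.

The reduction sets $k_0=q^3$ and $n_0=|Y|q^{\lceil6/\varepsilon\rceil}$. It samples $n_0$ independent random rows and uses $n_0/|Y|$ copies of $Y$ as the columns. This takes polynomial time, and $r\le k_0\le n_0^\varepsilon$.

### 4.5 Colorable graphs

**Proposition 2** *If $\Gamma$ is $c$-colorable, the matrix has a family of at most $k_0$ rectangles with load at most $2r$ and no errors.*

*Proof* Give each type the color of its vertex, and treat all copies of a column alike. For each address $u$, take the rectangle formed by the rows with address $u$ and the columns in $F(u)$.

For each $(z,\omega)$ and each $\kappa\in[c]^d$, take one more rectangle. Its rows are those having a slot $e$ with $\omega_e=\omega$ and frame $(z,w_1,\dots,w_d)$, where each $w_i$ has color $\kappa_i$. Its columns form the union of the supports $B(z,\omega,i,w)$ over all $i$ and all types $w$ of color $\kappa_i$.

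These rectangles cover every one. Consider a row of a rectangle of the second kind and a column $(v,y_1,y_2)\in B(z,\omega,i,w)$ of that rectangle. If $w=w_i$, the column lies in $O(x)$. Otherwise, $w_i$ and $w$ are compatible, because they have the same color. Both $u_i$ and $v$ agree with $z_i$ on $S_{w_i}\cap T_w$, so the column lies in $F(u)$. Thus no zero is covered.

A row lies in at most $r+1$ rectangles, and a column in at most $c^{d-1}r'+2^{dD}\le2r$. The number of rectangles is at most $2^{dD}(1+c^dq^2)\le q^3$. □

## 5 Graphs without large independent sets

Throughout this section, every independent set of $\Gamma$ has at most $\sigma N$ vertices, and Lemma 2(d) holds. We first work with one copy of $Y$ and the full distribution of rows. Sampling is treated in Sect. 5.5.

Let $m=Cr|Y|$, so that $m+1\le q^4$. A *column system* is a sequence $Y_1,\dots,Y_m$ of possibly empty subsets of $Y$, with every column in at most $Cr$ of them.

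**Proposition 3** *Fix a column system. Assign to every possible row $x$ a set $\ell(x)\subseteq[m]$ of at most $Cr$ labels, and let $U(x)=\bigcup_{j\in\ell(x)}Y_j$. Then, for a random row,*

$$\mathbb E\,\nu\bigl(U(x)\,\triangle\,(O(x)\cup F(u))\bigr)\ge\tfrac12-9\delta.$$

We fix the column system and $\ell$, and prove this in the next four subsections.

### 5.1 Fingerprints

Label $j$ *touches* item $o$ if $\nu(Y_j\mid B(o))\ge\theta$. It is *wide* if it touches more than $\theta q/2$ items. Note that $\sum_j\nu(Y_j)\le Cr$. By Lemma 3(a), a wide label has $\nu(Y_j)\ge\theta^22^{-h}/5$, so there are $O(\Lambda^2q)$ wide labels.

Let $\mathcal T(o)$ be the set of labels that touch $o$ and are not wide. Each such label $j$ touches at most $2\nu(Y_j)/(\theta b)$ items. Since there are $r'/b$ items, a uniform item satisfies

$$\mathbb E\,|\mathcal T(o)|\le\frac{2Cr}{\theta r'}\le\frac{4Cc^d}{\theta}. \tag{5}$$

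Set $\tau=b\sqrt M$. Build the *fingerprint* $\varphi(x)\subseteq\ell(x)$ greedily. As long as some set $Y_j$ with $j\in\ell(x)$ adds more than $\tau$ to the measure covered by the chosen labels, choose the first such $j$. Write $U_0(x)=\bigcup_{j\in\varphi(x)}Y_j$. Then $|\varphi(x)|\le1/\tau$, and

$$\nu(Y_j\setminus U_0(x))\le\tau\qquad\text{for all }j\in\ell(x). \tag{6}$$

Label $j$ *serves* item $o$ in row $x$ if $j\in\ell(x)$ and $\nu(Y_j\setminus U_0(x)\mid B(o))\ge\theta$. A label that serves an item also touches it.

We also use a random subset $\psi\subseteq\ell(x)$, which keeps every label independently with probability $\eta$. Encode $\varphi$ and $\psi$ as lists with an end marker, over an alphabet of size $m+1$. Since $1/(\tau r)=O(M^{-1/2})$ and $\log q=O(\log N)$, their entropies for a random row satisfy

$$\mathrm H(\varphi)\le4(1/\tau+1)\log q=o(r),\qquad\mathrm H(\varphi,\psi)\le(4\eta C+o(1))\,r\log q. \tag{7}$$

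### 5.2 Regular slots

We omit $x$ from the notation when it is clear. Let $O_e$ be the union of the supports in the rounds preceding the round of slot $e$. The *excess* of the item $o=o_{e,i}$ is

$$\operatorname{ex}(e,i)=\max\bigl\{0,\ \nu(U\setminus O_e\mid B(o))-\nu(U\setminus O_e\mid Q(o))\bigr\}.$$

Call slot $e$ *regular* in row $x$ if both of the following hold:

- fewer than $1/\eta$ labels serve an item of the slot, and none of them is wide;
- every item of the slot that is not served has excess at most $2\delta$.

**Lemma 4** *A uniform slot of a random row is regular with probability at least $1-\delta$.*

*Proof* We show that $(\varphi,\psi)$ confines $\omega_e$ to a small set, with good probability, whenever slot $e$ is not regular. By (7), this cannot happen for many slots.

*Step 1: the small set.* Let $\operatorname{mult}_\psi(y)$ be the number of labels $j\in\psi$ with $y\in Y_j$. The *test functions* of slot $e$ are the indicator of $Y\setminus O_e$ and

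$$f_\zeta(y)=\mathbf 1[y\notin O_e\cup U_0]\,\zeta^{\operatorname{mult}_\psi(y)},\qquad\zeta\in Z.$$

Let $(z,w_1,\dots,w_d)$ be the frame of the slot. Define $\Omega_e$ as the set of $\omega\in\Omega$ for which one of the $d$ items $o=(z,\omega,i,w_i)$ has one of these properties:

- (i) $|\mathbb E_{B(o)}f-\mathbb E_{Q(o)}f|>\xi/3$ for some test function $f$;
- (ii) some label $j$ that is wide or belongs to $\psi$ satisfies $\nu(Y_j\setminus U_0)\le\tau$ and $\nu(Y_j\setminus U_0\mid B(o))\ge\theta$.

The set $\Omega_e$ is determined by $u,\varphi,\psi,\omega_1,\dots,\omega_{e-1}$.

By Lemma 3(b), property (i) accounts for an $O(1/q')$ fraction of $\Omega$. By Lemma 3(a), a set of measure at most $\tau$ has density at least $\theta$ in the supports of at most $2\sqrt M/\theta$ items. There are $O(\Lambda^2q)$ candidate labels in (ii), so (ii) accounts for $O(\Lambda^3q)$ values of $\omega$. Using (2), we get

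$$|\Omega_e|/|\Omega|=O(\Lambda^3/q')=O(\Lambda^5/q)\le q^{-1/2}.$$

*Step 2: entropy.* By first revealing whether $\omega_e\in\Omega_e$, we obtain

$$\mathrm H(\omega_e\mid u,\varphi,\psi,\omega_1,\dots,\omega_{e-1})\le1+\log|\Omega|-\tfrac12\Pr[\omega_e\in\Omega_e]\log q.$$

By the chain rule, the left-hand sides sum to at least $r\log|\Omega|-\mathrm H(\varphi,\psi)$. Hence, for uniform $e$,

$$\Pr[\omega_e\in\Omega_e]\le8\eta C+o(1)\le\delta/2.$$

By Markov's inequality, all but a $\delta$ fraction of the pairs $(x,e)$ satisfy

$$\Pr_\psi[\omega_e\in\Omega_e]<1/2. \tag{8}$$

It remains to show that (8) implies regularity. Fix such a pair.

*Step 3: served items.* If a wide label serves an item of the slot, then (6) and (ii) give $\omega_e\in\Omega_e$ for every $\psi$. If at least $1/\eta$ labels serve items of the slot, then $\psi$ contains one of them with probability at least $1-\exp(-1)$, and in that event $\omega_e\in\Omega_e$. Both cases contradict (8).

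*Step 4: unserved items.* Let $B$ and $Q$ be the support and cube of an unserved item of the slot. Every $j\in\ell(x)$ satisfies $\nu(Y_j\setminus U_0\mid B)<\theta$. By (6), it also satisfies $\nu(Y_j\setminus U_0\mid Q)\le\sqrt M/q\le\theta$.

Let $\Xi$ be $\mathbb E_Bf_\zeta$ or $\mathbb E_Qf_\zeta$, viewed as a function of $\psi$, and let $\Xi_j$ be its value on $\psi\setminus\{j\}$. Then $0\le\Xi_j-\Xi\le\theta$. Also $\sum_j(\Xi_j-\Xi)\le1$, since $t\zeta^{t-1}(1-\zeta)\le1$ for all integers $t\ge0$. The Efron–Stein inequality gives

$$\operatorname{Var}\Xi\le\mathbb E\sum_j(\Xi_j-\Xi)^2\le\theta.$$

By Chebyshev's inequality, all $2|Z|$ of these averages lie within $\xi/3$ of their means with probability at least $1-18|Z|\theta/\xi^2=1/2$. By (8), some $\psi$ has this property and also satisfies $\omega_e\notin\Omega_e$. Fix this $\psi$.

Let $A_t$ be the set of columns outside $O_e\cup U_0$ that lie in exactly $t$ sets $Y_j$ with $j\in\ell(x)$. Put $\lambda_t=\nu(A_t\mid B)-\nu(A_t\mid Q)$. The means of $\mathbb E_Bf_\zeta$ and $\mathbb E_Qf_\zeta$ differ by $\sum_t\lambda_t(1-\eta+\eta\zeta)^t$. Since (i) fails for the chosen $\psi$, this difference has absolute value at most $\xi$ for every $\zeta\in Z$. Lemma 1 gives $|\lambda_0|\le\delta$.

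Finally, $Y\setminus O_e$ is the disjoint union of $U\setminus O_e$ and $A_0$, and its indicator is a test function. So the excess is at most $\xi/3+\delta\le2\delta$. □

### 5.3 Merged slots

A regular slot is *merged* if one label serves two of its items. The next lemma, which is the only place where we use the bound on independent sets, will show that such slots are rare.

**Lemma 5** *Fix $i$ and all the strings $z_{i'}$ with $i'\ne i$. Let $A=A(z_i,\omega)\subseteq Y$ be arbitrary. For each $v\in\{0,1\}^D$, let $\mathcal D_v$ be a distribution on subsets of $Y$.*

*Choose $z_i,\omega,w$ independently and uniformly. Choose $u_i$ uniformly among the strings that agree with $z_i$ on $S_w$, and draw $U'$ from $\mathcal D_{u_i}$. Then*

$$\Pr\bigl[\nu(A\setminus U')\le\tau\ \text{ and }\ \nu(A\setminus U'\mid B(z,\omega,i,w))\ge\theta\bigr]\le\frac{2\sigma}\theta+o(1),$$

*where the $o(1)$ term is uniform over all these choices of $A$, $\mathcal D_v$ and $z_{i'}$.*

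*Proof* Draw $(z_i,\omega)$ once. Then, independently for each vertex $a$, run the rest of the experiment with type $w_a=(a,\mu_a)$, where $\mu_a$ is uniform. This produces a string $u^a$, a set $U_a$ and an item $o_a$. Let $\mathcal S$ be the set of vertices for which the event occurs. The probability to be bounded is $\mathbb E|\mathcal S|/N$.

For a set $\Theta$ of neighbors of $a$, define

$$X_{a,\Theta}=(Y\setminus U_a)\cap\bigcap_{a'\in\Theta}U_{a'}.$$

Let $X_a$ be this set when $\Theta$ consists of the neighbors of $a$ in $\mathcal S$. If $a,a'\in\mathcal S$ are adjacent, then $X_a\subseteq U_{a'}$, whereas $X_{a'}$ avoids $U_{a'}$. So for each column $y$, the set $\{a\in\mathcal S:y\in X_a\}$ is independent in $\Gamma$. Averaging over $y$ gives

$$\sum_{a\in\mathcal S}\nu(X_a)\le\sigma N. \tag{9}$$

Next we compare $\nu(X_a)$ with $\nu(X_a\mid B(o_a))$. Condition on the types chosen for $a$ and for its neighbors $a'$. By Lemma 2(a,b), the three sets $T_{w_a}$, $S_{w_a}$ and $\bigcup_{a'}S_{w_{a'}}$ are pairwise disjoint. Hence the restriction of $z_i$ to $T_{w_a}$, the string $u^a$, and the tuple $(u^{a'})_{a'}$ are independent. The first two are uniform, and the distribution of the third does not depend on $\mu_a$.

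It follows that, for each fixed $\Theta$, the set $X_{a,\Theta}$ is independent of the pair $(\mu_a,z_i|_{T_{w_a}})$, which determines $Q(o_a)$. In addition, $\omega$ is independent of $(z_i,\mu_a,X_{a,\Theta})$. Apply Lemma 3(b,c) to the indicator of $X_{a,\Theta}$, and sum over the at most $2^\Delta$ choices of $\Theta$. We get

$$\mathbb E\,\bigl|\nu(X_a\mid B(o_a))-\nu(X_a)\bigr|\le2^\Delta\bigl(g^{-1/2}+(q')^{-1/2}\bigr)\le\sigma+o(1). \tag{10}$$

On the other hand, every $a\in\mathcal S$ satisfies

$$\nu(X_a\mid B(o_a))\ge\theta-\sum_{a'\text{ adjacent to }a}\mathbf 1[a'\in\mathcal S]\ \nu(A\setminus U_{a'}\mid B(o_a)). \tag{11}$$

To bound one term of the sum, condition on $z_i$, $\omega$ and the draw for $a'$. The index $\mu_a$ remains uniform. If $a'\in\mathcal S$, then $\nu(A\setminus U_{a'})\le\tau$, and (3) gives

$$\sum_{\mu\in[M]}\nu\bigl((A\setminus U_{a'})\cap B(z,\omega,i,(a,\mu))\bigr)\le\tau+M^2b/q\le2\tau.$$

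The term therefore has expectation at most $2\tau/(Mb)=2/\sqrt M$. Summing (11) over $a\in\mathcal S$ and using (9) and (10), we conclude that

$$\theta\,\mathbb E|\mathcal S|\le\bigl(2\sigma+o(1)+2\Delta/\sqrt M\bigr)N. \qquad\square$$

**Lemma 6** *A uniform slot of a random row is merged with probability at most $\delta$.*

*Proof* Let $e$ be the slot and $(z,w_1,\dots,w_d)$ its frame. The $d$ triples $(z_i,w_i,u_i)$ and the value $\omega_e$ are mutually independent, and each triple is distributed as in Lemma 5.

In a merged slot there are $i\ne i'$ such that a label of $\mathcal T(o_{e,i'})$ serves $o_{e,i}$. For uniform $i'$, the item $o_{e,i'}$ is uniform among all items. By (5), Markov's inequality and (1), the probability that some $\mathcal T(o_{e,i'})$ has more than $P$ elements is at most $4Cdc^d/(\theta P)\le\delta/2$.

Now fix $i\ne i'$ and $t\in[P]$. Let $A=Y_j$, where $j$ is the $t$-th smallest label of $\mathcal T(o_{e,i'})$, and let $A=\emptyset$ if there is no such label. If this label serves $o_{e,i}$, then by (6),

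$$\nu(A\setminus U_0(x))\le\tau\quad\text{and}\quad\nu(A\setminus U_0(x)\mid B(o_{e,i}))\ge\theta. \tag{12}$$

Event (12) is determined by $(u,e,\omega_e,\varphi(x))$.

Given $u$, the variables $\omega_1,\dots,\omega_r$ are independent. Their conditional mutual informations with $\varphi$ therefore sum to at most $\mathrm H(\varphi)$, which is $o(r)$ by (7). Let $x'$ be a fresh random row with the same address. By Pinsker's inequality, replacing $\varphi(x)$ with $\varphi(x')$ changes the probability of (12) by $o(1)$.

After this replacement, condition on all the triples except the $i$-th. The set $A$ is then a function of $(z_i,\omega_e)$, because $o_{e,i'}$ does not involve $w_i$. Given the remaining variables, the distribution of $U_0(x')$ depends only on $u_i$. So Lemma 5 applies, and (12) has probability at most $2\sigma/\theta+o(1)\le3\sigma/\theta$.

A union bound over $i,i',t$ shows that the slot is merged with probability at most $\delta/2+3d^2P\sigma/\theta$. By (1), this is at most $\delta$. □

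### 5.4 The error of a random row

*Proof of Proposition 3* A regular slot that is not merged has fewer than $1/\eta\le\delta d$ served items, and its other items have excess at most $2\delta$. Every excess is at most one. By Lemmas 4 and 6, a uniform item of a random row has expected excess at most $5\delta$. Thus

$$\mathbb E\Bigl[b\sum_{e,i}\operatorname{ex}(e,i)\Bigr]\le5\delta\,rdb\le4\delta. \tag{13}$$

Fix a row. Since $S_w\cap T_w=\emptyset$, the cubes of the $Kd$ items in any one round cover every column exactly $Kd2^{-h}$ times. Let $a_t$ be the measure of the part of $U$ outside the supports of the first $t$ rounds. The definition of excess gives

$$a_t\ge(1-Kdb)\,a_{t-1}-b\sum_{e\text{ in round }t}\ \sum_i\operatorname{ex}(e,i).$$

Since $(1-Kdb)^R=1/2+o(1)$, iterating this inequality and using (13) yields

$$\mathbb E\,\nu(U\setminus O(x))\ge\tfrac12\,\mathbb E\,\nu(U)-4\delta-o(1). \tag{14}$$

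We also need a lower bound on $\nu(O(x))$. Fix an address and a column with $y_1\ne0$. The $d$ supports of a slot have the same $(\alpha,\beta)$ and different values of $\gamma$, so at most one of them contains this column. If a cube contains the column, the corresponding support does so with probability $1/q$. The probabilities that the $r$ slots cover the column therefore sum to $rdb$. These events are independent, so the column lies in $O(x)$ with probability at least $1-\exp(-rdb)$. Hence $\mathbb E\,\nu(O(x))\ge1/2-o(1)$.

Combining this bound with (14), we obtain

$$\mathbb E\,\nu(U\triangle O(x))=\mathbb E\bigl[\nu(O(x))-\nu(U)+2\nu(U\setminus O(x))\bigr]\ge\tfrac12-8\delta-o(1).$$

By (4), adding the filler changes this quantity by $o(1)$. All the $o(1)$ terms are uniform over column systems and assignments $\ell$, so the proposition holds for large $N$. □

### 5.5 Sampling the rows

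*Proof of Theorem 2* Compose the reduction of Theorem 3 with that of Sect. 4. The first assertion is Proposition 2.

For the second, fix a column system. For a row $x$, let $\operatorname{err}(x)$ be the minimum of $\nu(U\triangle(O(x)\cup F(u)))$ over all unions $U$ of at most $Cr$ sets of the system. By Proposition 3, $\mathbb E\operatorname{err}(x)\ge1/2-9\delta$. By Hoeffding's inequality, the average over the sampled rows is below $1/2-10\delta$ with probability at most $\exp(-2\delta^2n_0)$.

There are at most $(m+1)^{Cr|Y|}\le q^{4q^4}$ column systems, and $n_0\ge q^8$. With probability $1-o(1)$, therefore, Lemma 2(d) holds and every column system has average error at least $1/2-10\delta=1/2-\varepsilon$ on the sampled rows.

Now take any family of rectangles of load at most $Cr$. At most $m$ of them meet a given copy of $Y$, and their restrictions to that copy form a column system. So the family errs on at least a $1/2-\varepsilon$ fraction of the entries in each copy. Summing over the copies completes the proof. □

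## 6 Related work

We group earlier work into three themes.

### 6.1 Overlapping clustering and clique covers

The closest result is Theorem 1 of Bonchi et al. [3], whose proof identifies zero-cost solutions with edge clique covers. Hardness of edge clique cover through coloring goes back to Kou et al. [9]. For the local constraint, Poljak et al. [13] proved that recognizing intersection graphs of $p$-element sets is **NP**-complete for fixed $p\ge4$. Polynomial inapproximability is known for the number of cliques in a cover [10] and for their total size [14]. Goetze and Schwebler [6] proved that local biclique covering is **NP**-complete.

These results use deterministic reductions and concern exact covers. They do not exclude covers that err on a small constant fraction of the pairs. Theorem 1 uses randomization and a growing $p$, and it excludes every error fraction below $1/2$.

### 6.2 Boolean matrix factorization

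Problem 2 is Boolean matrix factorization with sparse factors. Chen et al. [4] study this problem and its symmetric version, with exactly $p$ labels per object. In our notation, they obtain additive error $\varepsilon n^2$ in time $n^{O(p^2\log k/\varepsilon)}$, so some growth of $p$ in Theorem 1 is to be expected. The worst-case hardness they cite is that of exact recognition [13]. Corollary 1 rules out a polynomial-time additive scheme for Problem 1 with general $p$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

### 6.3 Techniques

A family of rectangles can cover the same zero many times and pay for it only once. This difficulty is familiar from Arthur–Merlin communication, where Gavinsky [5] studies it through layer complexity. Our greedy fingerprint follows the container idea of Kleitman and Winston [8]. Lemma 2 adapts Alon's [1] random covering of the complement of a bounded-degree graph by logarithmically many cliques. Recovering the probability of a zero count from thinned counts, as we do with Lemma 1, is an idea from lossy population recovery [12].

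## 7 Conclusions and future work

We have shown that, unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no efficient algorithm for overlapping correlation clustering with the set-intersection measure and a local constraint guarantees an error fraction bounded below $1/2$. This holds even when a perfect clustering exists and the algorithm may use any constant multiple of the permitted overlap.

Three questions remain. The first is whether the same **NP**-hardness holds when only the total number of clusters is bounded; our analysis uses the load of both rows and columns. The second is whether the reduction can be made deterministic. The third is how quickly the factor $C$ can be allowed to grow with $n$.

## References

1. Alon N (1986) Covering graphs by the minimum number of equivalence relations. Combinatorica 6(3):201–206
2. Bansal N, Blum A, Chawla S (2004) Correlation clustering. Mach Learn 56(1–3):89–113
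3. Bonchi F, Gionis A, Ukkonen A (2013) Overlapping correlation clustering. Knowl Inf Syst 35:1–32
4. Chen S, Song Z, Tao R, Zhang R (2021) Symmetric sparse Boolean matrix factorization and applications. arXiv:2102.01570
5. Gavinsky D (2018) The layer complexity of Arthur-Merlin-like communication. arXiv:1811.04010
6. Goetze M, Schwebler L (2026) On the computational complexity of local and global covering numbers. arXiv:2607.18833
7. Khot S (2001) Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. In: Proceedings of the IEEE symposium on foundations of computer science (FOCS)
8. Kleitman DJ, Winston KJ (1982) On the number of graphs without 4-cycles. Discrete Math 41(2):167–172
9. Kou LT, Stockmeyer LJ, Wong CK (1978) Covering edges by cliques with regard to keyword conflicts and intersection graphs. Commun ACM 21(2):135–139
10. Lund C, Yannakakis M (1994) On the hardness of approximating minimization problems. J ACM 41(5):960–981
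11. Mastrolilli M, Svensson O (2011) Hardness of approximating flow and job shop scheduling problems. J ACM 58(5):Article 20
12. Moitra A, Saks M (2013) A polynomial time algorithm for lossy population recovery. In: Proceedings of the IEEE symposium on foundations of computer science (FOCS)
13. Poljak S, Rödl V, Turzík D (1981) Complexity of representation of graphs by set systems. Discrete Appl Math 3(4):301–312
14. Ullah A, Pothen A (2026) Concise clique covers for parsimonious graph algorithms. arXiv:2604.28096
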